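# Age of Information in Downlink Systems with Path Loss: A Five-Sevenths Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average age of information (AoI) of a Gaussian downlink without feedback, in which a base station (BS) generates status updates of $L$ nats at will for $N$ user equipments (UEs). The signal-to-noise ratios (SNRs) follow a smooth, strictly increasing profile, such as the one produced by path loss. The minimum is taken over all causal codes with shared randomness, an average power constraint, and an undetected error rate of at most $1/N$. For large $N$, for $L$ at least a constant multiple of $\ln N$, and for a limited amount of common information, we prove that the minimum is
$$\kappa NL+\Theta\big((NL)^{5/7}+N^{1/3}L\big),$$
where $\kappa$ is given by an ordinary differential equation. Among codes that take at most one sample per channel use on average, a large constant $L$ suffices. Broadcast, unicast, and time division all have a coefficient strictly larger than $\kappa$. Both terms are attained by superposing tree codes, each of which serves its UEs in round robin order from the weakest to the strongest. The converse assumes no linearity, block structure, or bound on the encoder memory.

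**Index Terms.** Age of information, Gaussian broadcast channel, short packet communications, superposition coding, second-order asymptotics.

## I. Introduction

Vehicular networks and automated factories require one BS to keep many devices informed through short messages. The usual measure of success is the AoI, the time since the generation of the newest update held by a receiver [2]. For such a downlink, Tang, Yang, Sadeghi, and Zhou [1] asked whether the updates should be encoded together and broadcast, or encoded separately and unicast in turn. They computed the average AoI of both schemes and compared them, in particular for a *dynamic system* whose UEs are scattered over an annulus. Broadcast has a long blocklength but runs at the rate of the weakest UE. Unicast adapts its rate to each UE but has a short blocklength. Their comparison leaves open how well any code can reconcile the two.

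Several works go beyond these two schemes. The authors of [3] bounded the AoI of scheduling policies in terms of their delivery rates. Non-orthogonal transmission was compared with orthogonal transmission in [4], [5], under packet-level service or outage models. Coding for age was studied over erasure channels in [6], [7], and the optimal linear policy for a noiseless multi-antenna downlink was recently characterized in [8].

The capacity region of the Gaussian downlink is due to Cover and Bergmans [9], [10]. A continuum of superposed layers appears in [11], [12], and grouped superposition for a growing number of receivers appears in [13]. For two receivers and blocklength $n$, converses with $O(n^{-1/2})$ remainders were given in [14], [15], and Tan [16] recently determined the second-order region.

These results do not give the minimum AoI of the system in [1]. There the number of distinct SNRs grows with $N$. Moreover, a code for status updates need not have a blocklength, and it may drop or delay some updates. To our knowledge, no second-order converse was known in this setting. Our contributions, under the assumptions of Section II, are as follows.

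- We construct a code with average AoI at most $\kappa NL+O((NL)^{5/7}+N^{1/3}L)$. For $L\le N^{4/3}$, it superposes about $(NL)^{1/7}$ layers.
- We prove that no causal code improves the coefficient $\kappa$ or the order of the second term, provided that $L$ exceeds a constant multiple of $\ln(2+\nu)$. Here $\nu\le N$ is the number of samples per channel use. This is the main result.
- We apply both bounds to the dynamic system of [1], and show that broadcast and unicast are suboptimal already in the leading term.

Section II describes the model. Section III states the main results. Section IV compares transmission schemes, Section V gives a numerical example, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. System Description

A BS serves UEs $U_1,\dots,U_N$. Channel use $i$ occupies the time interval $(i-1,i]$. In it, the BS sends $X_i\in\mathbb R$, and $U_n$ receives $\sqrt{\gamma_n}X_i$ plus standard Gaussian noise, independent over time. There is no feedback.

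We fix an *SNR profile* $\gamma\in C^2[0,1]$ with $\gamma>0$ and $\gamma'>0$. The SNRs are known and are close to $\gamma(n/N)$, as specified in (2) below. We write
$$\sigma(x)=1/\gamma(x),\qquad C(x)=\tfrac12\ln(1+\gamma(x)).$$

At each integer time $u\ge0$, the status of $U_n$ is $(W^{\rm co}_u,W_{n,u})$. As in [1], it has a common part and an individual part. These are independent uniform bit strings, independent also across $n$ and $u$, of lengths $L_{\rm co}\ge0$ and $L\ge\ln2$. All lengths are measured in nats.

### B. Causal Codes

A causal code consists of the following.

- A random variable $\Theta$, known to all parties and independent of the statuses and the noise.
- A deterministic set $\mathcal S$ of *samples* $(n,u)$. Its sampling rate is $\nu=\limsup_T|\{(n,u)\in\mathcal S:u<T\}|/T$.
- An encoder, which makes $X_i$ an arbitrary measurable function of $\Theta$ and the sampled statuses with $u<i$, subject to $\limsup_T T^{-1}\sum_{i\le T}\mathbb EX_i^2\le1$.
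- One decoder per UE. At any integer time $a$, using $\Theta$ and its first $a$ outputs, $U_n$ may make a *delivery*. That is, it announces a sample $(n,u)$ with $u<a$, newer than those it announced before, together with an estimate of that status.

We require that the expected number of wrong deliveries up to time $T$, divided by the expected number of deliveries, have upper limit at most $1/N$.

Taking $\mathcal S$ to contain every pair gives $\nu=N$ and imposes no restriction. In particular, it permits preemption and any random or data-dependent choice of which updates to send.

### C. Formulation of AoI

Let $u_n(t)$ be the latest timestamp announced by $U_n$ by time $t$, with $u_n(t)=0$ before the first delivery. The average AoI is
$$\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{n=1}^N\int_0^T\mathbb E[t-u_n(t)]\,dt.$$
We denote its infimum over all causal codes by $\Delta^*$, and its infimum over codes with $\nu\le1$ by $\Delta_1^*$. We put
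$$B=NL,\qquad \delta_*=\max\{B^{-2/7},N^{-2/3}\},\tag{1}$$
so that $\delta_*B=\max\{(NL)^{5/7},N^{1/3}L\}$. We assume that
$$\max_n|\gamma_n-\gamma(n/N)|\le c_1\delta_*,\qquad L_{\rm co}\le\delta_*^2B,\tag{2}$$
where $c_1\in(0,1]$ is the constant in Theorem 2. The second condition holds whenever $L_{\rm co}\le(NL)^{3/7}$.

The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the profile. So does the positive constant $c$, whose value may change between occurrences.

## III. Analysis of the Minimum Average AoI

We first identify the leading coefficient.

**Proposition 1.** *The system*
$$p'=-2r(\sigma+p),\qquad r'=-\frac{r\sigma'}{2(\sigma+p)},\qquad p(0)=1,\quad p(1)=0\tag{3}$$
*has a solution with $r>0$. For any such solution,*
$$\kappa:=\int_0^1\frac{dx}{2r(x)}=\min_q\int_0^1\frac{\sigma(x)+q(x)}{-q'(x)}\,dx,\tag{4}$$
*where the minimum is over $q\in C^1[0,1]$ with $q'<0$, $q(0)=1$, and $q(1)=0$. Moreover, $\kappa<\frac12\big(\int_0^1C(x)^{-1/2}dx\big)^2$.*

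*Proof:* See Appendix A. ∎

We fix one solution and put $\mu=1/(2r^2)$. Here $p(x)$ is the power given to the UEs of rank above $xN$, and $r(x)/N$ is the rate of the UE of rank $xN$. We next show how closely a code can approach $\kappa B$.

**Theorem 1.** *Assume (2) and $N\ge N_0$, where $N_0$ depends only on the profile. There is a causal code with $\nu=O(1/L)$ and*
$$\Delta\le\kappa B+O(\delta_*B).$$

*Proof:* See Appendix B. ∎

The exponents can be understood as follows. Divide the UEs into classes of SNR width about $h$, and give each class one superposition layer. Time division within a class causes a relative loss of order $h^2$. A layer has capacity and dispersion of order $h$, so decoding it with delay $M$ causes a relative loss of order $(hM)^{-1/2}$. The delay itself contributes $M/B$. These three losses balance at $h=B^{-1/7}$ and $M=B^{5/7}$. For very long updates, the requirement $hM\gtrsim L$ becomes binding and gives $h=N^{-1/3}$.

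This calculation concerns one family of codes. The following theorem shows that no other family does better.

**Theorem 2.** *There are constants $c_0,c_1>0$ and $N_0$, depending only on the profile, with the following property. If (2) holds and $N\ge N_0$, then every causal code with $L\ge c_0\ln(2+\nu)$ satisfies*
$$\Delta\ge\kappa B+c_1\delta_*B.$$

*Proof:* See Appendix C. ∎

The proof first shows that a nearly optimal code must behave like a superposition of layers of small energy. Timely decoding then forces each layer to pass from unresolved to resolved within a very short range of SNR. Gaussian integration by parts shows that a layer of small energy cannot do so.

**Corollary 1.** *Assume (2) and $N\ge N_0$. If $L\ge c_0\ln(N+2)$, then*
$$\Delta^*=\kappa NL+\Theta\big((NL)^{5/7}+N^{1/3}L\big).$$
*The same expansion holds for $\Delta_1^*$ whenever $L$ exceeds a constant depending only on the profile.*

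*Proof:* Every code has $\nu\le N$, and the code of Theorem 1 has $\nu\le1$ when $L$ exceeds a constant. ∎

## IV. Transmission Scheme Selection

### A. Broadcast, Unicast, and Time Division

Consider the zero-waiting formulas of [1] in their most favorable case, with rates equal to capacity, no errors, no processing time, and $L_{\rm co}=0$. The coefficient of $NL$ is then $3/(2C(0))$ for broadcast and at least $\frac12\int C^{-1}$ for unicast. Time division with a density $f$ of time shares has coefficient at least $\frac12\int(fC)^{-1}\ge\frac12(\int C^{-1/2})^2$. Proposition 1 and the Cauchy–Schwarz inequality give
$$\kappa<\frac12\Big(\int_0^1C^{-1/2}\Big)^2\le\frac12\int_0^1C^{-1}<\frac3{2C(0)}.\tag{5}$$
Each of these schemes therefore loses a constant factor.

### B. Dynamic System

In the dynamic system of [1], conditioned on the number $N$ of UEs, the locations are independent and uniform on an annulus with radii $D_1<D_2$. The SNR at distance $d$ is $\gamma_0d^{-\eta}$. The corresponding profile is
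$$\gamma(x)=\gamma_0\big(D_2^2-(D_2^2-D_1^2)x\big)^{-\eta/2}.$$

**Corollary 2.** *Let $N\to\infty$ with $c_0\ln(N+2)\le L=o(N^{3/4})$ and $L_{\rm co}\le(NL)^{3/7}$. With probability tending to one over the locations, which are fixed in time and known,*
$$\Delta^*=\kappa NL+\Theta\big((NL)^{5/7}\big).$$
*Likewise, $\Delta_1^*=\kappa NL+\Theta((NL)^{5/7})$ for fixed $L_{\rm co}$ and fixed, sufficiently large $L$.*

*Proof:* Uniform order statistics deviate from $n/N$ by $O(N^{-1/2})$ in probability, uniformly in $n$. Since $N^{-1/2}=o(\delta_*)$, (2) holds with probability tending to one. Apply Corollary 1. ∎

## V. Numerical Example

For $\eta=2$, the function $\sigma$ is affine and (3) can be integrated. In the variable $\rho=\int_0^xr$, the reciprocal $1/r$ is proportional to $f(\rho)=\sqrt{1+\sigma(0)}-k(e^{2\rho}-1)$ on $[0,R]$. The parameters $k,R$ and the coefficient $\kappa$ satisfy
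$$f(R)=\sqrt{\sigma(1)}\,e^R,\qquad 4k\int_0^Rf=\sigma(0)-\sigma(1),\qquad \kappa=\frac{\int_0^Rf^2}{2(\int_0^Rf)^2}.$$
With $D_1=1$, $D_2=20$, and an edge SNR of $10$, we obtain $R\approx2.097$ and $k\approx0.0141$. The four quantities in (5) are then approximately $0.26$, $0.31$, $0.32$, and $1.25$. These values describe the leading terms only.

## VI. Conclusion

Under the assumptions of Corollary 1, we determined the leading term of the minimum AoI of a Gaussian downlink with spread SNRs, and the exact order of the second term. For short updates that order is $(NL)^{5/7}$. It is attained by superposition between SNR classes, round robin within each class, and tree coding across successive updates. We have not determined the constant in the second term, or whether the condition on $L$ in Theorem 2 can be removed.

## Appendix A: Proof of Proposition 1

Integrate (3) backward from $p(1)=0$ and $r(1)=r_1>0$. Then $p\ge0$, so $0\le r'/r\le-\sigma'/(2\sigma)$. Hence $r_1\sqrt{\sigma(1)/\sigma(0)}\le r\le r_1$, and the solution exists on $[0,1]$. The value $p(0)$ is continuous in $r_1$, and it tends to $0$ or $\infty$ with $r_1$. Some $r_1$ therefore gives $p(0)=1$. Also, $r\in C^2$ and $p\in C^3$.

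We now use the marginal utility argument of [11]. By (3), $\mu'/\mu=\sigma'/(\sigma+p)$. For $z\in[0,1]$, the derivative of $\mu(x)/(\sigma(x)+z)$ thus has the sign of $p(x)-z$. The unique maximizer satisfies $p(x)=z$, and so
$$\int_0^1\max_x\frac{\mu(x)}{2(\sigma(x)+z)}\,dz=\int_0^1\mu r\,dx=\kappa.\tag{6}$$

For $q$ as in (4), put $r_q=-q'/(2(\sigma+q))$. Substituting $z=q(x)$ in (6) gives $\int\mu r_q\le\kappa$. Integrating the tangent inequality $1/(2r_q)\ge1/r-\mu r_q$ proves (4), with equality at $q=p$.

Finally, $\mu(x)C(x)=\int_0^1\frac{\mu(x)}{2(\sigma(x)+z)}dz<\kappa$ by (6). Hence $C^{-1/2}>1/(r\sqrt{2\kappa})$, and integration gives the last claim.

## Appendix B: Proof of Theorem 1

The construction combines grouped superposition [13] with random tree codes and threshold decoding of the kind analyzed in [17].

Let $K=\lfloor\delta_*^{-1/2}\rfloor$, $h=1/K$, and $M=\lceil Bh^2\rceil$. Then
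$$h^2=\Theta(\delta_*),\quad Nh^3\ge1,\quad Mh^5\ge1,\quad Mh\ge L,\quad K\ge cN^{1/7}.\tag{7}$$
Time is divided into frames of $M$ channel uses.

### 1) Schedule

Layer $k\in\{1,\dots,K\}$ has power $q_k=p((k-1)h)-p(kh)=\Theta(h)$. Layer $0$ has power $q_0=a_0h^2$. The BS sends the sum of the layers divided by $\sqrt{1+q_0}$. After rescaling, $U_n$ sees this sum in noise of variance $\sigma_n=\sigma(n/N)+O(h^2)$. Define
$$C_k(s)=\frac12\ln\Big(1+\frac{q_k}{s+p(kh)}\Big).$$
For $k\ge1$, both $C_k$ and $-C_k'$ are $\Theta(h)$ in the relevant range. Choose the constant $a_0$ so that $C_0(\sigma_n)\ge2h^2$ for all $n$.

Class $k$ consists of the UEs with $(k-1)h<n/N\le kh$. For these UEs, put
$$\tilde x_n=\min\{n/N,\ kh-h^{3/2}\},\qquad R_n=C_k(\sigma(\tilde x_n))-a_1h^3,$$
where the constant $a_1$ is chosen below.

Layer $k$ repeats a *sweep*, which carries the individual parts of its class in increasing order of $n$. Each frame takes the next $\lfloor MR_n/\ln2\rfloor$ bits, where $U_n$ owns the first of them. The last frame of a sweep may take fewer. An update is sampled at the start of the frame containing its first bit. A sweep of layer $0$ is a single frame. It carries the common part at the start of that frame, whose length is $L_{\rm co}\le h^2M$.

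By (7), a frame of layer $k\ge1$ involves $O(Nh^3)$ UEs, and an update spans $O(1)$ frames.

Let $y_k=(k-\frac12)h$. The midpoint rule gives
$$C_k(s)=\int_{(k-1)h}^{kh}\frac{-p'(y)\,dy}{2(s+p(y))}=(1+O(h^2))\,h\,r(y_k)\frac{\sigma(y_k)+p(y_k)}{s+p(y_k)}.$$
Class $k$ has $Nh(1+O(h^2))$ members. Their average of $\sigma(\tilde x_n)$ is $\sigma(y_k)+O(h^2)$, because the truncation moves a fraction $O(h^{1/2})$ of them by at most $h^{3/2}$. A sweep therefore lasts
$$T_k=(1+O(h^2))\sum_{n\in\text{class }k}\frac L{R_n}+O(M)=(1+O(h^2))\frac B{r(y_k)},\tag{8}$$
which is $\Theta(K^2)$ frames. In particular, $\nu=O(1/L)$.

### 2) Encoding and Decoding

For every layer, sweep, frame $j$, and value of the bits in the first $j$ frames of the sweep, $\Theta$ contains an independent $\mathcal N(0,q_kI_M)$ vector. The layer sends the vector indexed by the true bits. This meets the power constraint.

At the end of each frame, a UE $U_n$ in class $k$ processes layers $l=0,\dots,k$ in order. For layer $l$, it subtracts its estimates of the previous layers. It treats the later layers and the channel noise as Gaussian noise of variance $\sigma_n+p(lh)$.

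For a candidate path of bits, let $\xi_j$ be its information density in frame $j$ of the sweep, minus $b_j+K$. Here $b_j$ is the number of nats carried in that frame. The path is *certified* at frame $e$ if
$$\sum_{j=a}^e\xi_j\ge0\quad\text{for every }1\le a\le e.$$
For $l<k$, the estimate in the current frame is the codeword of any certified path, or zero if there is none. Let $j_n$ be the frame containing the last bit of the UE's own update. The UE delivers this update at the first frame $e\ge j_n$ of the sweep at which a path in layer $k$ is certified. It takes the common part from layer $0$.

### 3) Error Analysis

Condition on the statuses. We first analyze an *ideal* decoder, which always subtracts the true previous layers.

A false path that first differs from the truth in frame $a$ satisfies $\sum_{j=a}^e\xi_j\ge0$ with probability at most $\exp(-K-\sum_{j=a}^eb_j)$, by Markov's inequality. There are at most $\exp(\sum_{j=a}^eb_j)$ such paths. Thus, in a given layer and frame, some false path is certified with probability $O(K^2e^{-K})$.

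For the true path, the $\xi_j$ are independent. The centered information density of one channel use is distributed as $\sqrt V\zeta\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussians and $V=q_l/(q_l+\sigma_n+p(lh))$. Its moment generating function is $(1-\lambda^2V)^{-1/2}\le e^{\lambda^2V}$ for $\lambda^2V\le1/2$. If the margin $C_l(\sigma_n)-(b_j+K)/M$ is at least $m$, where $0<m\le\sqrt{2V}$, then
$$\mathbb Ee^{-\lambda\xi_j}\le e^{-Mm^2/(4V)},\qquad\lambda=m/(2V).\tag{9}$$
There are three cases.

- For $l=0$, we may take $m=h^2/2$. The exponent in (9) is at least $cK$.
- For $1\le l<k$, the truncation in $\tilde x$ allows $m=ch^{5/2}$. The exponent is at least $cMh^4\ge cK$.
- For $l=k$ and $j\le j_n+K$, the first bit of frame $j$ belongs to a UE of index at most $n+O(Nh^2)$. We may take $m=(a_1-O(1))h^3$, where the $O(1)$ term does not depend on $a_1$. Choose $a_1$ so that the exponent is at least $3$.

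In the last case, put $S_e=\sum_{j\le e}\xi_j$, and let $i_n$ be the number of frames of the sweep after $j_n$. If the true path is certified at none of $j_n,\dots,j_n+i$, then $S_{j_n+i}<\max_{0\le a<j_n}S_a$. For $0\le i\le\min\{K,i_n\}$, this has probability at most
$$\sum_{a<j_n}e^{-3(j_n+i-a)}\le e^{-2(i+1)}.\tag{10}$$

Call a frame *bad* if the ideal decoder certifies a false path in some layer, or fails to certify the true path in a layer $l<k$. Let $F=O(K^2)$ be the largest number of frames in a sweep. Call a sweep of layer $k$ *clean* if there is no bad frame in it or in the $KF$ preceding frames. A sweep fails to be clean with probability at most $\pi=e^{-cK}$.

By induction on $l<k$, the actual estimates of layer $l$ are correct after the first $lF$ frames of any interval without bad frames. The actual and ideal decoders therefore agree throughout a clean sweep. A sweep produces a delivery with probability at least $1-e^{-2}-\pi\ge1/2$, and a wrong delivery with probability at most $\pi$. By (7), the reliability requirement holds.

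### 4) Average AoI

Let $a(t)$ be the time since the latest sample of $U_n$. Let $g(t)$ be the probability that the ideal decoder has not certified a true path containing that update by time $t$.

Ideal certification is independent across sweeps of layer $k$. Whether a sweep is clean depends only on that sweep and the preceding $(K+1)F$ frames, so sweeps a suitable $O(K)$ apart are independent. The latest $i+1$ samples are therefore all undelivered with probability at most
$$\min\{g(t)e^{-2i}+(i+1)\pi,\ 2^{-ci/K}\}.$$
Use the first bound for $i\le K^2$ and the second for larger $i$. Summing gives
$$\mathbb E[t-u_n(t)]\le a(t)+T_k\big(2g(t)+e^{-cK}\big).$$

The time average of $a(t)$ is $T_k/2$. By (10), that of $g(t)$ is at most $O(h^2)+e^{-2\min\{K,i_n\}}$. Each value of $i_n$ is taken by a fraction $O(h^2)$ of the class, so the class average of this bound is $O(h^2)$. Now (8) and the midpoint rule give
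$$\Delta\le(1+O(h^2))\sum_{k=1}^K\frac{hB}{2r(y_k)}=\kappa B+O(\delta_*B).$$

## Appendix C: Proof of Theorem 2

We first choose a small constant $\varepsilon$ with $1/\varepsilon$ an integer. We then choose $c_0$, then $c_1$, and finally $N_0$. Constants written $O_\varepsilon(\cdot)$ may depend on $\varepsilon$, but no implicit constant depends on $c_1$. Take $c_0$ so large that the hypothesis on $L$ implies
$$L\ge1/\varepsilon,\qquad(\nu+1)e^{-\varepsilon L}\le\varepsilon.\tag{11}$$

Suppose, for a contradiction, that $\Delta<(\kappa+\delta)B$ with $\delta=c_1\delta_*$. Put
$$d=\delta B/\varepsilon,\qquad M=\lceil\delta B/\varepsilon^2\rceil,\qquad\omega=\delta/\varepsilon,\qquad h=\omega\lceil\delta^{-1/2}\rceil.\tag{12}$$
As $N\to\infty$, uniformly in $L$, we have $\delta,\omega,h\to0$, $M\delta\to\infty$, and $(\ln N)/N=o(\delta)$.

Include all common parts in $\Theta$. Fix a horizon $T\ge(B+M)/\delta$ so large that the following hold up to time $T$:

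- The average AoI is at most $(\kappa+\delta)B$.
- The average power is at most $1+\delta$.
- There are at most $(\nu+1)T$ samples.
- The expected number of wrong deliveries is at most $2/N$ times the expected number of deliveries.

From now on, we consider only samples with $u<T$ and deliveries with $a\le T$. We set $X_i=0$ for $i\notin[1,T]$.

### 1) From Age to Rates

This step refines the usual convexity bound on AoI (see [3]). Call a delivery *late* if its delay $a-u$ exceeds $d$. Let $J_n$ and $J_n^{\rm late}$ count the deliveries and late deliveries of $U_n$. Put
$$R_n=\frac{L\,\mathbb EJ_n}T,\quad R_n^{\rm late}=\frac{L\,\mathbb EJ_n^{\rm late}}T,\quad\theta_n=\frac B{r(n/N)},\quad\Lambda=\sum_n\mu(n/N)R_n.$$

An update delivered with delay $D$ and held for time $H$ contributes the area
$$\frac{H^2}2+HD=\theta_nH-\frac{\theta_n^2}2+\Big[\frac{(H-\theta_n)^2}2+HD\Big].$$
The bracket is nonnegative. For a late delivery, it is at least $\theta_nd-d^2/2\ge\theta_nd/2$. Counting also the initial interval, the area under the age of $U_n$ is at least
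$$\theta_nT-\theta_n^2(J_n+1)/2+\theta_ndJ_n^{\rm late}/2.$$
Take expectations, sum over $n$, and divide by $NTB$. This gives
$$\Lambda\ge\kappa-O(\delta)+c\,\frac\delta\varepsilon\sum_nR_n^{\rm late}.\tag{13}$$

### 2) A Random Window

Since there is no feedback, only the marginal channels matter. We may therefore give $U_n$ the outputs $Y_i(\gamma_n)/\sqrt{\gamma_n}$, where
$$Y_i(t)=tX_i+Z_i(t)$$
and the $Z_i$ are independent Brownian motions. In the rest of this appendix, $s$ and $t$ denote SNRs.

Let $Q$ be independent and uniform on $\{1-M,\dots,T-1\}$. Let $X,Y(t),Z(t)\in\mathbb R^M$ denote the vectors in the window $Q+1,\dots,Q+M$. Then $\mathbb E|X|^2\le(1+\delta)M\le2M$. Let $\mathcal Y_t$ be generated by the path of $Y$ up to $t$. Its endpoint $Y(t)$ is a sufficient statistic for $X$.

As in Gallager's converse [18], we condition on messages and past outputs. Let $\mathcal G(s)$ be generated by $Q$, $\Theta$, all sampled statuses of the UEs with $\gamma_n\le s$, and $\{Y_i(t):1\le i\le Q,\ t\le s\}$. The window noise $Z$ is independent of $X$ and these $\sigma$-fields jointly. For a $\sigma$-field $\mathcal G$ contained in one of them, put
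$$\hat X_{\mathcal G}(t)=\mathbb E[X\mid\mathcal G,\mathcal Y_t],\qquad\hat Z_{\mathcal G}(t)=\mathbb E[Z(t)\mid\mathcal G,\mathcal Y_t]=Y(t)-t\hat X_{\mathcal G}(t),$$
and $m_{\mathcal G}(t)=\mathbb E|X-\hat X_{\mathcal G}(t)|^2$. The I-MMSE identity [19], valid for every input with a finite second moment, gives
$$I_{\mathcal G}(s):=I(X;\mathcal Y_s\mid\mathcal G)=\frac12\int_0^sm_{\mathcal G}(t)\,dt.$$
Consequently, for $\mathcal G\subset\mathcal H$,
$$I(\mathcal H;\mathcal Y_s\mid\mathcal G)=I_{\mathcal G}(s)-I_{\mathcal H}(s)=\frac12\int_0^s\mathbb E|\hat X_{\mathcal H}(t)-\hat X_{\mathcal G}(t)|^2dt.\tag{14}$$

We now regard $p$ and $\mu$ as functions of $s=\gamma(x)$. By (3),
$$\mu'(s)=-\frac{\mu(s)}{s(1+sp(s))}.\tag{15}$$
Extend $p$ to $[\gamma(0)/2,2\gamma(1)]$ by the constants $1$ and $0$, and extend $\mu$ by (15). Both $p$ and $\mu'$ are Lipschitz. Fix
$$\mu_{\max}=\mu(\gamma(0)/2),\qquad\tau=\min\{\gamma(0)/5,\ \kappa/(2\mu_{\max})\}.$$
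For $t\le s$, define
$$\chi_s(t)=\hat X_{\mathcal G(s)}(t)-p(s)\hat Z_{\mathcal G(s)}(t)=\mathbb E[X-p(s)Z(s)\mid\mathcal G(s),\mathcal Y_t],$$
$$D(s)=\mathbb E|\chi_s(s)-\chi_s(\tau)|^2.$$
The process $\chi_s$ is a martingale. It would be constant if $X$ were conditionally Gaussian with covariance $p(s)I_M$. Thus $D(s)$ measures the departure from ideal superposition coding.

### 3) A Stable Form of the Capacity Bound

Consider a grid $s_0<\dots<s_K$ with step $g\in\{\delta,\omega\}$, where $s_0\in[\frac12\gamma(0),\frac34\gamma(0)]$ and $s_K\in[\frac32\gamma(1),2\gamma(1)]$. Class $k$ consists of the UEs with $\gamma_n\in(s_{k-1},s_k]$. Let $W^k$ denote their sampled individual parts.

Put $\mathcal G_k=\mathcal G(s_k)$, $\mu_k=\mu(s_k)$, and $p_k=p(s_k)$. Let $\mathcal G_k'$ be generated by $\mathcal G_{k-1}$ and the past outputs up to SNR $s_k$. Then $\mathcal G_k$ is generated by $\mathcal G_k'$ and $W^k$. Define
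$$\rho_k=I(W^k;\mathcal Y_{s_k}\mid\mathcal G_k'),\qquad\iota_k=I(\mathcal G_k';\mathcal Y_{s_k}\mid\mathcal G_{k-1}).$$

**Lemma 1.** *For every such grid,*
$$(1-O(g))M\Lambda\le\sum_{k=1}^K\mu_k\rho_k\le(\kappa+O(g))M-c\sum_{k=1}^K\iota_k-cg\sum_{k=0}^{K-1}D(s_k).\tag{16}$$

*Proof:* The windows with a fixed residue of $Q$ modulo $M$ tile the horizon. By the chain rule,
$$\rho_k=\frac M{T+M-1}\,I\big(W^k;\{Y_i(t):1\le i\le T,\ t\le s_k\}\mid\Theta,W^1,\dots,W^{k-1}\big).$$
The samples are independent, so the information on the right is at least the sum of the informations about the individual samples. A delivered sample with posterior error probability $e$ has posterior entropy at most $e(L+\ln N)+1/N$, by Fano's inequality. That information is therefore at least
$$(L-1/N)\,\mathbb E[\text{deliveries in class }k]-(L+\ln N)\,\mathbb E[\text{wrong deliveries in class }k].$$
The weight $\mu_k$ differs by $O(g)$ from the weight in $\Lambda$ of any member of class $k$. Summing proves the first inequality.

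For the second inequality, fix $s$ and abbreviate $p=p(s)$, $m=m_{\mathcal G(s)}$, and $I=I_{\mathcal G(s)}$. Since $X-pZ(t)=(1+pt)X-pY(t)$, the mean squared error of estimating $X-pZ(s)$ from $(\mathcal G(s),\mathcal Y_t)$ is $(1+pt)^2m(t)+Mp^2(s-t)$. Hence
$$\mathbb E|\chi_s(s)-\chi_s(t)|^2=(1+pt)^2m(t)+Mp^2(s-t)-(1+ps)^2m(s).$$
For $t\le\tau$, the left side is at least $D(s)$. Divide by $(1+pt)^2$ and integrate over $[0,s]$. With $\varphi(s)=sp(s)-\ln(1+sp(s))$, we get
$$s(1+ps)m(s)-2I(s)\le M\varphi(s)-cD(s).\tag{17}$$
This is a version of the martingale formula for the deficit in the Gaussian logarithmic Sobolev inequality used in [20].

Write $I_k$ and $m_k$ for $I_{\mathcal G_k}$ and $m_{\mathcal G_k}$. By (14) and the monotonicity of $m_{k-1}$,
$$\rho_k+\iota_k=I_{k-1}(s_k)-I_k(s_k)\le I_{k-1}(s_{k-1})+\frac g2m_{k-1}(s_{k-1})-I_k(s_k).$$
Summation by parts and (15) give
$$\sum_k\mu_k(\rho_k+\iota_k)\le\mu_0I_0(s_0)+g\sum_{k<K}\frac{-\mu'(s_k)}2\big[s_k(1+p_ks_k)m_k(s_k)-2I_k(s_k)\big]+O(gM).$$
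Apply (17) and $I_0(s_0)\le\frac M2\ln(1+s_0(1+\delta))$. The right side is at most
$$\frac M2\Big[\mu_0\ln(1+s_0)-\int_{s_0}^{s_K}\mu'\varphi\,ds\Big]-cg\sum_{k<K}D(s_k)+O(gM).$$
By (15), $(\mu\ln(1+sp))'=-\mu'\varphi+\mu sp'/(1+sp)$. By (3), the last term integrates to $-2\kappa$. The bracket thus equals $2\kappa$. ∎

Apply Lemma 1 to the longest grid of step $\delta$ that starts at $\gamma(0)/2$. Together with (13), it gives
$$\Lambda=\kappa+O(\delta),\qquad\sum_nR_n^{\rm late}=O(\varepsilon),\qquad\sum_{k<K}D(s_k)=O(M).\tag{18}$$
Discard the last point of this grid. By averaging over offsets and using Markov's inequality, we can choose nested subgrids of steps $h$ and $\omega$ such that
$$\sum_{h\text{-grid}}D(s)=O(\delta M/h),\qquad\sum_{\omega\text{-grid}}D(s)=O(\varepsilon M).\tag{19}$$
Trim the $\omega$-grid so that it has the same endpoints as the $h$-grid. *All indices $k$ below refer to this $\omega$-grid.* A second application of Lemma 1 gives
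$$\sum_k\iota_k=O(\omega M),\qquad\sum_k\mu_k\rho_k\le(\kappa+O(\omega))M.\tag{20}$$

### 4) The Layers Have Small Energy

Define
$$w_k(t)=\hat X_{\mathcal G_k}(t)-\hat X_{\mathcal G_{k-1}}(t),\qquad v_k(t)=\hat X_{\mathcal G_k}(t)-\hat X_{\mathcal G_k'}(t).$$
The vector $v_k(t)$ is the correction to the estimate of $X$ that results from revealing the messages of class $k$.

**Lemma 2.** *There are $(\mathcal G_k,\mathcal Y_\tau)$-measurable vectors $b_k$ such that*
$$|b_k|^2=O(hM)\ \text{ almost surely},\qquad\sum_k\mathbb E|b_k|^2=\frac M{1+\tau}+O(\sqrt\varepsilon M).\tag{21}$$
*Moreover, with $\lambda_k(t)=(1+p_k\tau)/(1+p_kt)$,*
$$\sum_k\ \sup_{\tau\le t\le s_{k-1}}\mathbb E|w_k(t)-\lambda_k(t)b_k|^2=O(\varepsilon M).\tag{22}$$

*Proof:* For $s$ on the $h$-grid, put $z_s=\hat Z_{\mathcal G(s)}(\tau)$ and $\chi=\chi_s(\tau)$. The definitions give
$$Z(\tau)-(1+\tau p(s))z_s=\tau(\chi-X).\tag{23}$$
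In particular, $\mathbb E|\chi-X|^2=O(M)$.

The vector $\chi$ is a function of $\mathcal G(s)$ and $Y(\tau)$. Let $\chi'$ be the same function with $Y(2\tau)-Y(\tau)$ in place of $Y(\tau)$. Exchanging these two observations leaves $\chi_s(2\tau)$ unchanged. Both $\chi$ and $\chi'$ are therefore within mean squared distance $D(s)$ of $\chi_s(2\tau)$, so $\mathbb E|\chi-\chi'|^2\le4D(s)$.

Also, $\chi'-X$ has the law of $\chi-X$ and is independent of $Z(\tau)$. Thus
$$\mathbb E|\langle Z(\tau),\chi-X\rangle|=O(e_s),\qquad e_s:=\sqrt{M(1+D(s))}.$$
Take the inner product of (23) with $Z(\tau)$, and use $\mathbb E\big||Z(\tau)|^2-\tau M\big|=O(\sqrt M)$. This yields
$$\mathbb E|\langle Z(\tau),z_s\rangle-M\alpha_s|=O(e_s),\qquad\alpha_s:=\frac\tau{1+\tau p(s)}.$$
Conditioning on $(\mathcal G(s),\mathcal Y_\tau)$ and on $(\mathcal G(s+h),\mathcal Y_\tau)$ shows that both $|z_s|^2$ and $\langle z_{s+h},z_s\rangle$ are within $O(e_s)$ of $M\alpha_s$ in $L^1$.

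For each cell $[s,s+h]$ of the $h$-grid, put
$$\xi_s=\hat X_{\mathcal G(s+h)}(\tau)-\hat X_{\mathcal G(s)}(\tau)=\frac{z_s-z_{s+h}}\tau,\qquad A_s^2=\frac{M(\alpha_{s+h}-\alpha_s)}{\tau^2}.$$
Then $A_s^2=O(hM)$ and $\sum_sA_s^2=M/(1+\tau)$. Expanding $|\xi_s|^2$, and using (19) and the Cauchy–Schwarz inequality, we find
$$\sum_s\mathbb E\big||\xi_s|^2-A_s^2\big|=O\Big(\sum_se_s\Big)=O\Big(\frac{\sqrt M+M\sqrt\delta}h\Big)=O(\varepsilon M).\tag{24}$$

Let $\xi_s^\circ$ be the projection of $\xi_s$ onto the ball of radius $A_s$. Then $|\xi_s-\xi_s^\circ|^2\le\big||\xi_s|^2-A_s^2\big|$. For $[s_{k-1},s_k]\subset[s,s+h]$, define
$$b_k=\mathbb E[\xi_s^\circ\mid\mathcal G_k,\mathcal Y_\tau]-\mathbb E[\xi_s^\circ\mid\mathcal G_{k-1},\mathcal Y_\tau].$$
Then $|b_k|\le2A_s$. The corresponding martingale differences of $\xi_s$ are the $w_k(\tau)$. By orthogonality and (24),
$$\sum_k\mathbb E|w_k(\tau)-b_k|^2=O(\varepsilon M),\qquad\sum_k\mathbb E|w_k(\tau)|^2=\frac M{1+\tau}+O(\varepsilon M).$$
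This proves (21). Finally,
$$(1+p_kt)w_k(t)=\chi_{s_k}(t)-\chi_{s_{k-1}}(t)-(p_{k-1}-p_k)\hat Z_{\mathcal G_{k-1}}(t).$$
Compare this identity at $t\in[\tau,s_{k-1}]$ and at $\tau$. By the martingale property,
$$\mathbb E|w_k(t)-\lambda_k(t)w_k(\tau)|^2=O\big(D(s_k)+D(s_{k-1})+\omega^2M\big).$$
Summing over $k$ and using (19) proves (22). ∎

By (14), $\int_0^{s_k}\mathbb E|w_k-v_k|^2dt=2\iota_k$. We can thus choose $t_k\in[s_{k-1}-\omega/\varepsilon,s_{k-1}]$ with $\mathbb E|w_k(t_k)-v_k(t_k)|^2\le2\varepsilon\iota_k/\omega$. Note that $t_k\ge2\tau$. From (20) and (22),
$$\sum_k\mathbb E|v_k(t_k)-\lambda_k(t_k)b_k|^2=O(\varepsilon M).$$
Since $c\le\lambda_k(t_k)\le1$, (21) now gives
$$\sum_k\mathbb E\langle b_k,v_k(t_k)\rangle\ge cM-O(\sqrt\varepsilon M),\qquad\sum_k\mathbb E|v_k(t_k)|^2=O(M).\tag{25}$$

We also need three telescoping bounds:
$$\sum_k\mathbb E|v_k(t)|^2\le2M,\qquad\sum_k\mathbb E|v_k(s_k)|^2\le2M,\qquad\sum_k\int_{t_k}^{s_k}\mathbb E|v_k(t)|^2dt=O(\omega M/\varepsilon).\tag{26}$$
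The first follows from $\mathbb E|v_k(t)|^2\le m_{k-1}(t)-m_k(t)$. For the others, note that $\bar m(s)=m_{\mathcal G(s)}(s)$ is nonincreasing and at most $2M$. The second follows from $\mathbb E|v_k(s_k)|^2\le\bar m(s_{k-1})-\bar m(s_k)$. For the third, fix $t$ and sum over the consecutive $k$ with $t\in[s_{k-1}-\omega/\varepsilon,s_k]$. The sum is at most $\bar m(t-\omega)-\bar m(t+2\omega/\varepsilon)$, whose integral is $O(\omega M/\varepsilon)$.

### 5) A Layer of Small Energy Has No Sharp Threshold

**Lemma 3.**
$$\sum_k\big|\mathbb E\langle b_k,v_k(s_k)-v_k(t_k)\rangle\big|\le O(\sqrt\varepsilon M)+O_\varepsilon\big(M(\omega\sqrt{hM}+\sqrt\omega)\big).$$

*Proof:* Define the smooth function
$$\ell_{k,t}(y)=\ln\frac{\mathbb E[e^{\langle y,X\rangle-t|X|^2/2}\mid\mathcal G_k]}{\mathbb E[e^{\langle y,X\rangle-t|X|^2/2}\mid\mathcal G_k']}.$$
Its gradient at $Y(t)$ is $v_k(t)$. By Bayes' rule, its value there is the logarithm of the ratio of the posterior and prior probabilities of $W^k$, given $\mathcal G_k'$.

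Put $\Gamma_k=\ell_{k,s_k}(Y(s_k))-\ell_{k,t_k}(Y(t_k))$. This is the logarithm of a ratio of two posteriors. Hence $\mathbb Ee^{-\Gamma_k}=1$, and by (14),
$$\beta_k:=\mathbb E\Gamma_k=\frac12\int_{t_k}^{s_k}\mathbb E|v_k(t)|^2dt.$$
The inequality $e^{-x}-1+x\ge\frac13\min\{|x|,x^2\}$ gives $\mathbb E\min\{|\Gamma_k|,\Gamma_k^2\}\le3\beta_k$. Split according to whether $|\Gamma_k|>1$. By (21) and (26),
$$\sum_k\mathbb E[|b_k||\Gamma_k|]\le O(\sqrt{hM})\sum_k\beta_k+\sum_k\sqrt{3\beta_k\mathbb E|b_k|^2}=O_\varepsilon\big(M(\omega\sqrt{hM}+\sqrt\omega)\big).\tag{27}$$

Let $\hat b_k=b_k/|b_k|$, or a fixed unit vector if $b_k=0$, and put
$$\zeta=\langle\hat b_k,Z(2\tau)-Z(\tau)\rangle/\sqrt\tau.$$
Condition on $\mathcal G_k$, $X$, $\mathcal Y_\tau$, the component of $Z(2\tau)-Z(\tau)$ orthogonal to $\hat b_k$, and the increments of $Z$ after $2\tau$. Then $\zeta$ is standard Gaussian, and $\Gamma_k$ is a smooth function of $\zeta$ with derivative $\sqrt\tau\langle\hat b_k,v_k(s_k)-v_k(t_k)\rangle$.

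Choose a smooth, compactly supported $\psi:\mathbb R\to[0,1]$, depending only on $\varepsilon$, with $\mathbb E(1-\psi(\zeta))^2\le\varepsilon$. Gaussian integration by parts gives
$$\sqrt\tau\,\mathbb E[\psi(\zeta)\langle b_k,v_k(s_k)-v_k(t_k)\rangle]=\mathbb E[|b_k|(\zeta\psi(\zeta)-\psi'(\zeta))\Gamma_k].$$
The right side is $O_\varepsilon(\mathbb E[|b_k||\Gamma_k|])$, and (27) bounds its sum.

It remains to bound the terms with $1-\psi$ in place of $\psi$. Since $\zeta$ is independent of $b_k$, their total is at most
$$\sum_k\big(\varepsilon\,\mathbb E|b_k|^2\ \mathbb E|v_k(s_k)-v_k(t_k)|^2\big)^{1/2}.$$
This is $O(\sqrt\varepsilon M)$ by (21), (25), and (26). ∎

### 6) Timely Decoding Resolves the Layers

Call a sample *fresh* if $Q\le u<Q+M$. The expected number of fresh samples is at most $(\nu+1)M$. By causality, the fresh samples of class $k$ are independent and uniform given $\mathcal G_k'$.

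Let $V_k$ count the fresh samples of class $k$ that are delivered by time $Q+M$. These deliveries are determined by $(\mathcal G_k',\mathcal Y_{s_k})$. Any delivery is counted for at most $M$ values of $Q$. A delivery that is not late is counted for at least $(1-\varepsilon)M$ values. Hence (18) gives
$$L\sum_k\mu_k\mathbb EV_k\ge(\kappa-O(\varepsilon))M,\qquad L\sum_k\mathbb EV_k=O(M).\tag{28}$$
The expected number of these deliveries that are wrong is $O(M/(NL))$.

**Lemma 4.** $\displaystyle\sum_k\mathbb E\langle b_k,v_k(s_k)\rangle\le O(\sqrt\varepsilon M)$.

*Proof:* Draw $\tilde W^k$ from the posterior law of $W^k$ given $(\mathcal G_k',\mathcal Y_{s_k})$, conditionally independently of everything else. By data processing,
$$\Omega_k:=\rho_k-I(W^k;\tilde W^k\mid\mathcal G_k')\ge0.$$

We first show that $\sum_k\Omega_k$ is small. For a uniform string $W$ of length $L$ and any $\tilde W$, the Donsker–Varadhan inequality with test function $(1-\varepsilon)L\mathbf 1\{W=\tilde W\}$ gives
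$$I(W;\tilde W)\ge(1-\varepsilon)L\Pr(W=\tilde W)-e^{-\varepsilon L}.$$
Apply this, given $\mathcal G_k'$, to each fresh sample of class $k$. By independence, the sum of these informations is at most $I(W^k;\tilde W^k\mid\mathcal G_k')$. A sample counted in $V_k$, with posterior error probability $e$, agrees with its copy with conditional probability at least $1-2e$. Thus (11) and (28) imply
$$\sum_k\mu_kI(W^k;\tilde W^k\mid\mathcal G_k')\ge(\kappa-O(\varepsilon))M.$$
Comparison with (20) gives
$$\sum_k\Omega_k=O(\varepsilon M).\tag{29}$$

Now fix $k$, and put $s=s_k$ and $Z'=Z(s)-Z(\tau)$. The vector $b_k$ is a function of $(\mathcal G_k',W^k,\mathcal Y_\tau)$. Let $\tilde b_k$ be the same function with $\tilde W^k$ in place of $W^k$. It has the same law as $b_k$. Moreover,
$$\mathbb E\langle Z',\tilde b_k\rangle=\mathbb E\big\langle\mathbb E[Z'\mid\mathcal G_k',\mathcal Y_s],b_k\big\rangle,\qquad0=\mathbb E\langle Z',b_k\rangle=\mathbb E\big\langle\mathbb E[Z'\mid\mathcal G_k,\mathcal Y_s],b_k\big\rangle.$$
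Since $Z'=Y(s)-Y(\tau)-(s-\tau)X$, subtraction gives
$$\mathbb E\langle Z',\tilde b_k\rangle=(s-\tau)\mathbb E\langle v_k(s),b_k\rangle.\tag{30}$$

We bound the left side by mutual information, in the manner of [21]. Let $\mathcal F$ be generated by $\mathcal G_k$, $X$, and $\mathcal Y_\tau$. Given $\mathcal F$, the vector $Z'$ is $\mathcal N(0,(s-\tau)I_M)$. A law with mean $m$ has relative entropy at least $|m|^2/(2(s-\tau))$ from this Gaussian. Therefore
$$\mathbb E\big|\mathbb E[Z'\mid\mathcal F,\tilde W^k]\big|^2\le2(s-\tau)I(Z';\tilde W^k\mid\mathcal F).$$
Furthermore,
$$I(Z';\tilde W^k\mid\mathcal F)\le H(\tilde W^k\mid\mathcal F)-H(\tilde W^k\mid\mathcal F,\mathcal Y_s)\le H(\tilde W^k\mid\mathcal G_k',W^k)-H(\tilde W^k\mid\mathcal G_k',\mathcal Y_s)=\Omega_k.$$
The vector $\tilde b_k$ is determined by $(\mathcal F,\tilde W^k)$. Hence (30) is at most $(2(s-\tau)\Omega_k\mathbb E|b_k|^2)^{1/2}$. Sum over $k$, and use (21) and (29). ∎

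Combining (25) with Lemmas 3 and 4, we obtain
$$c\le O(\sqrt\varepsilon)+O_\varepsilon\big(\omega\sqrt{hM}+\sqrt\omega\big).$$
By (12), $\omega^2hM=O_\varepsilon(\delta^{7/2}B)$. For small $\varepsilon$ and large $N$, there is thus a constant $c_\varepsilon>0$, independent of $c_1$, such that
$$\delta\ge c_\varepsilon B^{-2/7}.\tag{31}$$

### 7) A Layer Must Carry a Whole Update

Let $E_k=\{V_k\ge1\}$ and $\ell_k=\ell_{k,s_k}(Y(s_k))$. By (28), $\sum_k\Pr(E_k)=O(M/L)$.

The conditional mean of $\ell_k$ given $(\mathcal G_k',\mathcal Y_{s_k})$ is the relative entropy of the posterior of $W^k$ from its prior given $\mathcal G_k'$. Restrict both laws to the fresh samples, whose prior is a uniform product. By Fano's inequality, each delivery counted in $V_k$ then contributes at least $(1-e)L-\ln2$, where $e$ is its posterior error probability. So (11) and (28) give
$$\sum_k\mathbb E[\ell_k\mathbf 1_{E_k}]\ge(\kappa/\mu_{\max}-O(\varepsilon))M.\tag{32}$$

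The estimator–correlator formula [22] expresses the log likelihood ratio of $\mathcal Y_s$ given $\mathcal G$, relative to pure noise, as $\int_0^s\langle\hat X_{\mathcal G},dY\rangle-\frac12\int_0^s|\hat X_{\mathcal G}|^2dt$. Subtracting its two instances for $\mathcal G_k$ and $\mathcal G_k'$ gives
$$\ell_k=\int_0^{s_k}\langle v_k,d\bar Z\rangle+\frac12\int_0^{s_k}|v_k|^2dt,$$
where $\bar Z(t)=Y(t)-\int_0^t\hat X_{\mathcal G_k}$ is the innovation Brownian motion. We bound the contribution of each part to the left side of (32).

- The stochastic integral has second moment $2\rho_k$. By the Cauchy–Schwarz inequality and (20), it contributes $O(M/\sqrt L)=O(\sqrt\varepsilon M)$.
- The ordinary integral over $[0,\tau]$ contributes at most $\tau M$, by (26).
- Over $[s_{k-1},s_k]$, it contributes $O(\omega M/\varepsilon)=O(\varepsilon M)$, by (26).
- Over $[\tau,s_{k-1}]$, use $|v_k|^2\le3(|v_k-w_k|^2+|w_k-\lambda_kb_k|^2+|b_k|^2)$. By (20)–(22), this range contributes $O(\varepsilon M)+O(hM)\sum_k\Pr(E_k)$.

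Since $\tau\le\kappa/(2\mu_{\max})$, (32) implies
$$\frac\kappa{2\mu_{\max}}\le O(\sqrt\varepsilon)+O(hM/L).$$
By (12), $hM/L=O_\varepsilon(\delta^{3/2}N)$. After decreasing $c_\varepsilon$ if necessary, we get $\delta\ge c_\varepsilon N^{-2/3}$. Together with (31), this gives $\delta\ge c_\varepsilon\delta_*$. Choosing $c_1<\min\{1,c_\varepsilon\}$ contradicts $\delta=c_1\delta_*$, which proves Theorem 2.
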